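# Diluted Sparse Superposition Codes: Approaching Capacity with a Power-Law Error Floor in Logarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many decoding iterations sparse superposition codes need on the Gaussian channel when no outer code is used. We ask for a rate within $\Delta$ of capacity and a section error rate at most $B^{-\gamma}$, where $B$ is the section size and $\gamma>0$ does not depend on $\Delta$. No matrix allows $\gamma$ to exceed an explicit value $\gamma^*$. With dense block matrices, approximate message-passing needs at least order $1/\Delta$ iterations, whatever the power allocation and spatial coupling. For every $\gamma<\gamma^*$, we construct diluted, spatially coupled matrices for which $O(\ln(1/\Delta))$ iterations of a cancellation decoder suffice. We prove a matching lower bound for Gaussian matrices with an arbitrary variance profile, and for all decoders in which each section reads $B^{o(1)}$ bits per iteration from a fixed set of other sections. The constants in front of the logarithm agree for $\gamma\ge1$, and agree asymptotically as $\gamma\to\gamma^*$. Throughout, $B\to\infty$ at fixed $\Delta$, and errors are averaged over the matrix.

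## I. Introduction

Sparse superposition codes were introduced by Barron and Joseph [2], [3] for the additive white Gaussian noise channel. Barbier and Krzakala [1] analyzed them under approximate message-passing (AMP) decoding. They described power allocation and spatial coupling by a single object, the matrix of variances of the coding operator, and compared the two strategies. They also observed an error floor that appears to decay as a power of the section size $B$.

This raises a design question. Among all variance profiles, which one approaches capacity in the fewest iterations while keeping a floor $B^{-\gamma}$? The requirement on the floor is essential. If each section has its own rows, the code is a product of Shannon random codes and is decoded in one iteration, but its exponent $\gamma$ vanishes at capacity.

We show that the answer lies outside the dense operators of [1]. After $T$ iterations, these leave a gap to capacity of order at least $1/T$. A diluted operator, in which each row involves a bounded number of sections, makes the gap exponentially small in $T$. For a large class of decoders, no variance profile does better than exponential.

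### A. Related works

Rush, Greig and Venkataramanan [4] proved that AMP with power allocation achieves capacity. At gap $\Delta$, the analysis of [5] uses order $1/\Delta$ iterations and guarantees a floor exponent of order $\Delta^2$. For spatial coupling, [6, Prop. 4.1] gives an exponent of the same order after order $\Delta^{-2}$ iterations. With unrestricted iterations, coupled codes reach the fixed point selected by the potential [7], [8]. The decay of the floor with $B$ is listed as an open question in [7]. A combination of the two strategies is studied in [9].

For turbo-like ensembles on the erasure channel, Sason and Wiechman [10] proved lower bounds of order $1/\Delta$ on the number of iterations. Celentano, Montanari and Wu [11] showed that AMP is optimal among first-order methods for homogeneous matrices. Our lower bound also optimizes over the variance profile.

Several ingredients are classical. Successive cancellation of layers is used in rate splitting [12] and diagonal layering [13], diluted signatures in CDMA [14], and geometric cascades in Tornado codes [15]. The single-section estimates adapt Gallager's random coding bound and its converse [16], [17]. The treatment of general decoders is a round-elimination argument in the spirit of [18]. The value $\gamma^*$ comes from Wyner's theorem [19], through a genie argument familiar from many-user channels [20].

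### B. Main contributions of the present study

- We construct diluted coupled operators that reach any exponent $\gamma<\gamma^*$ at gap $\Delta$ in $O(\ln(1/\Delta))$ iterations, for $B$ large enough.
- We prove that order $\ln(1/\Delta)$ iterations are necessary for every Gaussian variance profile and every local decoder, as defined in Sec. II-B.
- We express the constants through a scalar variational problem. The two bounds coincide for $1\le\gamma<\gamma^*$. At every signal-to-noise ratio, they have the same explicit divergence, of order $(\gamma^*-\gamma)^{-2}$.
- We show that, for the same decoders, dense operators need at least order $1/\Delta$ iterations, and power allocation alone cannot keep a positive exponent up to capacity.

These are asymptotic statements. The sizes required by our proofs are very large, and we make no claim about practical blocklengths.

### C. Outline

Sec. II defines the codes and decoders. Sec. III presents the construction, Sec. IV states the results, and Sec. V lists open questions. Appendix A treats the variational problem, Appendix B analyzes the decoder, and Appendix C proves the lower bounds.

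## II. Sparse superposition codes with a general variance profile

### A. Setting

The message $\mathbf x$ has $L$ sections of size $B$. Each contains a single 1, at an independent uniform position. The receiver observes
$$\mathbf y=\mathbf F\mathbf x+\boldsymbol\xi,$$
where $\mathbf F$ is $M\times N$, $N=LB$, and $\boldsymbol\xi$ is standard Gaussian. The rate is $L\ln B/M$ nats and the capacity is $C=\frac12\ln(1+{\rm snr})$.

Let $\mathbf F_l$ be the $B$ columns of section $l$, and $X_l$ the transmitted one. The entries of $\mathbf F$ are independent centered Gaussians. Those in row $\mu$ of $\mathbf F_l$ have variance $J_{\mu l}\ge0$. The *variance profile* $J$ is subject only to the power constraint
$$\frac1M\sum_{\mu,l}J_{\mu l}\le{\rm snr}.$$
A *power allocation* is a profile that does not depend on $\mu$. A sequence of profiles is *dense* if $\max J_{\mu l}\to0$. The block Gaussian operators of [1] have $J_{\mu l}=O(1/L)$.

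The section error rate ${\rm SER}$ is the expected fraction of wrong sections, averaged over $\mathbf F$, $\mathbf x$ and $\boldsymbol\xi$.

### B. Local decoders and the decoding task

A *local decoder* has one processor per section. Processor $l$ knows $\mathbf y$, $J$ and $\mathbf F_l$, and has unlimited computing power. At iteration $t=1,\dots,T$, it reads the earlier messages of a fixed set of processors $\partial l\ni l$ and emits a message of $b$ bits. Its last message is its estimate of section $l$. We require
$$b\le B^{o(1)},\qquad \max_l|\partial l|\le B^{o(1)}.$$

This class contains finite-precision AMP when $L\le B^{o(1)}$, since a section only needs to publish its contributions to the $M$ residuals and their variances. For any $L$, it contains cancellation decoders and relaxed belief propagation on operators whose rows and sections have degree $B^{o(1)}$. AMP on dense operators with $L\gg B$ is treated separately in Theorem 3.

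A pair $(R,\gamma)$ is *achievable in $T$ iterations* if, along a sequence $B\to\infty$, there are profiles of rate at least $R$ and $T$-iteration local decoders with ${\rm SER}\le B^{-\gamma}$. The number $L$ may depend on $B$ in any way. We study
$$\Delta_T(\gamma)=C-\sup\{R:(R,\gamma)\text{ is achievable in }T\text{ iterations}\}.$$

### C. The largest possible floor exponent

For $\gamma>0$ and $0<\rho\le1$, define
$$\nu_\rho=\frac{(1+\rho)(\gamma+\rho)}{\rho},\qquad 
\nu(\gamma)=\min_\rho\nu_\rho=\begin{cases}(1+\sqrt\gamma)^2,&\gamma\le1,\\ 2(1+\gamma),&\gamma\ge1.\end{cases}$$
The unique minimizer is $\rho_\gamma=\min(1,\sqrt\gamma)$. For $0<R\le C$, let $\gamma_R$ solve $\nu(\gamma_R)={\rm snr}/(2R)$, and put $\gamma^*=\gamma_C$. At ${\rm snr}=7,15,100$ one finds $\gamma^*\approx0.70,\ 1.71,\ 9.83$.

**Proposition 1.** *Let $\mathbf F$ be any matrix, random or not, of rate at least $R$ and with $\mathbb E\|\mathbf F\mathbf x\|^2\le M\,{\rm snr}$. Every decoder has ${\rm SER}\ge B^{-\gamma_R-o(1)}$.*

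*Proof.* Wyner's theorem [19] states that $B$ equiprobable signals of squared norm at most $2\nu(\gamma)\ln B$, in any dimension and in unit white noise, have error probability at least $B^{-\gamma-o(1)}$.

Center the columns within each section. Their mean squared norm is at most $M\,{\rm snr}/L\le2\nu(\gamma_R)\ln B$. Fix $\eta>0$ and apply Markov's inequality twice. On average, a constant fraction of the sections have a constant fraction of their columns below $(1+\eta)^2$ times this value. For such a section, reveal all the others and apply Wyner's theorem to those columns. Then let $\eta\to0$. ∎

## III. Diluted spatial coupling and the cancellation decoder

### A. Why dilution helps

Consider a row whose noise and undecoded signal have total variance $\phi$, and suppose that one iteration removes power $p$. If this power belongs to many weak sections, they interfere with each other and collect $p/(2\phi)$ nats in total. If it belongs to one section, that section collects $\frac12\ln(\phi/(\phi-p))$ nats. The second expression telescopes to $C$ without loss.

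The difficulty is the floor. A section that is always decoded last in its rows gains nothing from the decoding of the others, so it has no margin at capacity. Almost every section must therefore be decoded early in some of its rows. We arrange this in a chain of geometrically shrinking layers, and pay for the margin only at its small end.

### B. Ladders

A *ladder* is a finite sequence
$$1+{\rm snr}\ge\phi_0\ge\phi_1\ge\dots\ge\phi_{q-1}>\phi_q=1,$$
with steps $p_i=\phi_{i-1}-\phi_i$. Define
$$E_0(\rho,p)=\frac\rho2\ln\Big(1+\frac p{1+\rho}\Big),\qquad g_\rho(p)=\frac{2E_0(\rho,p)}{\gamma+\rho},\qquad g(p)=\max_{0\le\rho\le1}g_\rho(p).$$
Here $g_\rho(p)/2$ is the rate that power $p$ supports at floor exponent $\gamma$ once the interference is removed. Note that $g_\rho(p)\le p/\nu_\rho\le p$.

For $f=g_\rho$ or $f=g$, the *surplus* of step $i$ is
$$s_i=f(p_i)-\ln(\phi_{i-1}/\phi_i).$$
Let $\Lambda[f]$ be the supremum of the $\lambda\ge1$ for which some ladder has $\sum_i\lambda^is_i\ge0$, or $1$ if there is none. Put
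$$\lambda_-(\gamma)=\sup_{0<\rho\le1}\Lambda[g_\rho],\qquad \lambda_+(\gamma)=\Lambda[g].$$
For example, take ${\rm snr}=15$, $\gamma=0.1$ and $\rho=1/2$. The ladder $(16,8,1)$ has surpluses $0.845$ and $-0.634$ to three decimals, so $\lambda_-(0.1)>1.3$.

**Lemma 1.** *Let $0<\gamma<\gamma^*$.*

*(a) $1<\lambda_-\le\lambda_+<\infty$.*

*(b) If $1<\lambda<\lambda_-$, there are $\rho$ and a ladder with $\phi_0=1+{\rm snr}$ and $p_1>0$ whose $g_\rho$-surpluses satisfy $\sum_{i\le j}\lambda^is_i\ge0$ for all $j\le q$.*

*(c) If $\lambda>\lambda_+$, there is $\eta>0$ such that the $g$-surpluses of every ladder satisfy $\sum_i\lambda^i(s_i+\eta p_i)<0$.*

### C. The coding operator

Fix a rational $\lambda\in(1,\lambda_-)$, the $\rho$ and ladder of Lemma 1(b), and an integer $n\ge q$.

The rows are grouped into *blocks*, and the blocks into *generations* $j=1,\dots,n$. Generation $j$ contains a fraction $\pi_j\propto\lambda^{-j}$ of the blocks, with $\pi_j=0$ for other $j$. The sections are grouped into *layers* $t=1,\dots,n+q-1$.

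A block of generation $j$ involves exactly one section from each of the layers $j,\dots,j+q-1$. The section from layer $j+i-1$ is in *position* $i$ and has variance $p_i$ on that block. All other variances on the block are zero, so each row has power ${\rm snr}$.

For each layer define the positive numbers
$$I_t=\frac12\sum_i\pi_{t-i+1}\ln\frac{\phi_{i-1}}{\phi_i},\qquad G_t=\frac12\sum_i\pi_{t-i+1}\,g_\rho(p_i),$$
and choose a rational rate $0<r_t<\min(I_t,G_t)$. The incidence structure is built in two steps.

1. Take $\ell r_t$ sections in layer $t$ and $D\pi_j$ blocks in generation $j$. For each $i$, distribute the blocks of generation $j$ evenly among the sections of layer $j+i-1$. The integer $\ell$ is fixed first. The integer $D$ satisfies the necessary divisibility conditions and can be arbitrarily large.
2. Let $\mathcal E$ be the edge set of this simple bipartite graph. Replace each vertex by copies indexed by $z\in\mathbb Z_2^{\mathcal E}$. For each edge $e$, join copy $z$ of its section to copy $z+1_e$ of its block.

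After the second step, *two sections share at most one block*. Indeed, a 4-cycle would project onto four distinct edges whose indicators sum to zero.

Give each block $m=\lceil(\ell/D)\ln B\rceil$ rows. The rate tends to $\sum_tr_t$ as $B\to\infty$, and a section of layer $t$ has at least $\pi_{t-i+1}\ln B/r_t$ rows in position $i$. The number $L_0$ of sections does not depend on $B$. Longer codes are obtained by placing independent copies along the diagonal.

### D. The decoder

Fix an integer $k$. Given a residual $\hat{\mathbf y}$ and weights $v_\mu$, a section selects the column $\mathbf f$ with the smallest score
$$\min_{\mathcal A}\sum_{\mu\notin\mathcal A}\frac{(\hat y_\mu-f_\mu)^2}{2v_\mu}.\tag{1}$$
The sum is over the rows of its blocks, and $\mathcal A$ ranges over unions of at most $k$ of these blocks. Discarding blocks protects the section against a few wrong cancellations.

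*First pass.* At iteration $t\le n+q-1$, each section of layer $t$ subtracts from $\mathbf y$ the columns selected by earlier layers. It applies (1) with $v_\mu=\phi_i$ on its rows in position $i$.

*Last iteration.* At iteration $T=n+q$, every section subtracts the columns selected by all the others, and applies (1) with $v_\mu=1$.

Selected columns are published with entries clipped at $\pm\ln B$ and rounded to multiples of $1/B$. The decoder is therefore local. Each section is decoded twice, for a total of $O(N\ln B)$ operations, with a constant depending on the design.

## IV. Results of the analysis

### A. The optimal number of iterations

**Theorem 1.** *Let $0<\gamma<\gamma^*$.*

*(a) For each $\lambda\in(1,\lambda_-)$ there is an integer $q$ with the following property. Let $T\ge2q$ and $R<C(1-\lambda^{2q-1-T})$. There is $L_0$ such that, for all large $B$ and all multiples $L$ of $L_0$, the construction of Sec. III gives rate at least $R$, at most $q$ sections per row, and ${\rm SER}\le B^{-\gamma}$ after $T$ iterations.*

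*(b) For each $\lambda>\lambda_+$ there is $c>0$ such that $\Delta_T(\gamma)\ge c\lambda^{-T}$ for all $T$.*

Let $T(\Delta,\gamma)$ be the least number of iterations in which $(C-\Delta,\gamma)$ is achievable, over all Gaussian profiles and local decoders. As $\Delta\to0$, Theorem 1 gives
$$\frac{1-o(1)}{\ln\lambda_+(\gamma)}\ \le\ \frac{T(\Delta,\gamma)}{\ln(1/\Delta)}\ \le\ \frac{1+o(1)}{\ln\lambda_-(\gamma)}.$$

**Theorem 2.** *If $1\le\gamma<\gamma^*$, then $\lambda_-=\lambda_+$. For every ${\rm snr}$, as $\gamma\uparrow\gamma^*$,*
$$\ln\lambda_\pm(\gamma)\sim\frac{2C^2(1+\rho_*)^3}{\rho_*^2\,\nu_*\,S^2}\,(\gamma^*-\gamma)^2,$$
*where $\nu_*={\rm snr}/(2C)$, $\rho_*=\min(1,\sqrt{\gamma^*})$ and*
$$S=\int_1^{1+{\rm snr}}\sqrt{\ln\phi-(\phi-1)/\nu_*}\;d\phi .$$

The range $1\le\gamma<\gamma^*$ is nonempty for ${\rm snr}\ge9.35$. This includes the values 15 and 100 used in the experiments of [1].

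### B. Dense operators and power allocation

**Theorem 3.** *Let $0<\gamma<\gamma^*$.*

*(a) If $(R,\gamma)$ is achievable in $T$ iterations with dense profiles, then*
$$R\le\frac T2\big(1-(1+{\rm snr})^{-1/T}\big)=C-\frac{C^2}T+O(T^{-2}).\tag{2}$$
*The bound also holds for AMP with a fixed base matrix having no zero row or column, with $L\to\infty$ first, whenever the state evolution error after $T$ iterations vanishes as $B\to\infty$.*

*(b) If $(R,\gamma)$ is achievable with power allocations, for any $T$, then*
$$C-R\ge\tfrac12\big(\ln\nu(\gamma)-1+1/\nu(\gamma)\big)>0.$$

For $T=1$, the bound (2) is the threshold $R_{\rm BP}^\infty$ of [1], expressed in nats. Part (b) gives one precise sense to the advantage of spatial coupling over power allocation observed there.

### C. Exact recovery without an outer code

Take $B=\lceil L^a\rceil$ with $a>1/\gamma^*$, and choose $\gamma\in(1/a,\gamma^*)$. In Theorem 1(a), the block error probability is at most $LB^{-\gamma}\to0$. The entire message is thus recovered, at any fixed rate below capacity, with $O(\ln(1/\Delta))$ iterations and $O(N\ln B)$ operations.

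At ${\rm snr}=15$ this requires $a>0.59$. The least-squares analysis of [2] requires $a$ to be about 3 and uses exhaustive decoding. If $a<1/\gamma^*$, Proposition 1 shows that the expected number of wrong sections diverges at rates close to capacity, for every matrix and decoder.

## V. Conclusion and future works

For Gaussian profiles and local decoders, a fixed floor exponent $0<\gamma<\gamma^*$ at gap $\Delta$ costs $\Theta(\ln(1/\Delta))$ iterations in the large section limit. The construction combines dilution, unequal powers and spatial coupling. Dense operators need exponentially more iterations.

We have not proved that $\lambda_-=\lambda_+$ for $\gamma<1$. The trade-off at moderate section sizes also remains open, and soft decisions should matter there. Finally, the lower bound does not cover outer codes or structured matrices. It would be interesting to find its analogue for Hadamard-based operators.

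## Appendix A. Analysis of the ladders

### A. Proof of Lemma 1

We start with two observations.

*Low steps.* Call step $i$ low if $\phi_i\le1+\gamma/2$. We have $g(p)\le\ln(1+p)/(1+\gamma)$ and $\ln(1+p/\phi_i)\ge\ln(1+p)/\phi_i$. A low step therefore has $s_i\le-c_0p_i$, with $c_0=c_0(\gamma,{\rm snr})>0$. The low steps are the last ones. Unless all steps are low, their total height is at least $\gamma/2$. Hence there is $c_1=c_1(\gamma,{\rm snr})>0$ such that
$$\sum_i\lambda^i|s_i|\ge c_1\sum_i\lambda^ip_i\qquad\text{for all }\lambda\ge1.\tag{3}$$

*Shortest tails.* Suppose that $\sum_i\lambda^ia_i\ge0$ for some numbers $a_i$ attached to the steps. Take the shortest nonempty tail of the ladder with this property. It is again a ladder. Its proper tails have negative sums, so its initial partial sums are nonnegative, and the proper ones are positive.

(a) Take $\rho=\rho_\gamma$ and a fine ladder starting at $1+{\rm snr}$. Then $\sum_is_i$ is close to ${\rm snr}/\nu(\gamma)-2C>0$, so $\lambda_->1$. Since $g_\rho\le g$, we have $\lambda_-\le\lambda_+$. If $\sum_i\lambda^is_i\ge0$, some step is not low. Let $j$ be the last such step. Then $\lambda^j{\rm snr}\ge c_0\lambda^{j+1}\gamma/2$, which bounds $\lambda$.

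(b) Choose $\rho$, $\lambda_1>\lambda$ and a ladder with $\sum_i\lambda_1^is_i\ge0$, and pass to the shortest tail. Its partial sums are nonnegative at $\lambda_1$, hence also at $\lambda$ by summation by parts. Its last step is low, so it has at least two steps, and $s_1>0$. Thus $p_1>0$ and
$$p_1/\nu_\rho\ge g_\rho(p_1)>\ln(\phi_0/\phi_1)\ge p_1/\phi_0,$$
which gives $\phi_0>\nu_\rho$. A step of small height $p$ lying above $\phi_0$ has surplus at least $p/\nu_\rho-p/\phi_0-O(p^2)>0$. Prepend such steps until the ladder starts at $1+{\rm snr}$.

(c) Fix $\lambda'\in(\lambda_+,\lambda)$, and put $x=\lambda'/\lambda$ and $a_i=s_i+\eta p_i$. Suppose that $\sum_i\lambda^ia_i\ge0$, and pass to the shortest tail. Let $\Sigma_j=\sum_{i\le\min(j,q)}\lambda^ia_i\ge0$. Since $\lambda^i|a_i|\le\Sigma_i+\Sigma_{i-1}$, summation by parts and (3) give
$$\sum_i\lambda'^ia_i=(1-x)\sum_{j\ge1}x^j\Sigma_j\ge\frac{1-x}2\sum_i\lambda'^i|a_i|\ge\frac{1-x}2(c_1-\eta)\sum_i\lambda'^ip_i.$$
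For $\eta$ small enough, independently of the ladder, this implies $\sum_i\lambda'^is_i\ge0$. That contradicts $\lambda'>\lambda_+$. ∎

### B. Proof of Theorem 2

Using $(1+x)\ln(1+x)\ge x$, we find
$$\partial_\rho\ln g_\rho(p)\ge\frac{\gamma}{\rho(\gamma+\rho)}-\frac1{1+\rho}.$$
This is nonnegative when $\gamma\ge\rho^2$. Thus $g=g_1$ for $\gamma\ge1$, which proves the first claim.

Now let $\gamma\uparrow\gamma^*$ and write $\nu=\nu(\gamma)$. Define
$$h(\phi)=\ln\phi-\frac{\phi-1}{\nu},\qquad \delta=-h(1+{\rm snr}),\qquad e(p)=\frac p\nu-f(p),$$
where $f$ is $g$ or $g_{\rho_\gamma}$. Since $\nu'(\gamma)=(1+\rho_\gamma)/\rho_\gamma$,
$$\delta\sim\frac{2C(1+\rho_*)}{\rho_*\nu_*}(\gamma^*-\gamma).\tag{4}$$
On $[1,1+{\rm snr}]$, the function $h$ is concave, vanishes at 1, and is at least $-\delta$. It increases uniformly to a limit $h_*$ that is positive in the interior.

We have
$$\frac{g_\rho(p)}p=\frac1{\nu_\rho}\,\frac{\ln(1+p/(1+\rho))}{p/(1+\rho)}.\tag{5}$$
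Bounding each factor by its maximum over $\rho$ gives $e(p)\ge cp^2$ on $[0,{\rm snr}]$. As $p\to0$ and $\gamma\to\gamma^*$, the maximizer of (5) tends to $\rho_*$. Hence, for both choices of $f$,
$$e(p)=(\beta+o(1))p^2,\qquad \beta=\frac1{2\nu_*(1+\rho_*)}.$$
Finally, $s_i=h(\phi_i)-h(\phi_{i-1})-e(p_i)$, so
$$\sum_i\lambda^{i-1}s_i=-h(\phi_0)-\sum_i\lambda^{i-1}\big[(\lambda-1)h(\phi_i)+e(p_i)\big].\tag{6}$$

*Upper bound.* Suppose that (6) is nonnegative. Then $h(\phi_j)<0$ for some $j\ge0$. Take the last such $j$, so that $\phi_j\to1+{\rm snr}$. The term $-h(\phi_0)$ and the terms $i\le j$ contribute at most $\delta\lambda^j$. Therefore
$$\delta\ge\sum_{i>j}\big[(\lambda-1)h(\phi_i)+e(p_i)\big].$$
These steps have height $O(\sqrt\delta)$. The arithmetic-geometric mean inequality and a Riemann sum give $\delta\ge2\sqrt{(\lambda-1)\beta}\,(S-o(1))$.

*Lower bound.* Fix $\eta>0$. Start at $1+{\rm snr}$ and take
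$$p_i=\sqrt{(\lambda-1)(h_*(\phi_{i-1})+\eta)/\beta},$$
truncating the last step. As $\lambda\to1$ there are $O((\lambda-1)^{-1/2})$ steps, so all weights $\lambda^{i-1}$ are $1+o(1)$. Then (6) is at least
$$\delta-(2+o(1))\sqrt{(\lambda-1)\beta}\int_1^{1+{\rm snr}}\sqrt{h_*+\eta}\;d\phi.$$

Letting $\eta\to0$, the two bounds give $\lambda_\pm-1\sim\delta^2/(4\beta S^2)$. Substituting (4) completes the proof. ∎

## Appendix B. Analysis of the cancellation decoder

We prove Theorem 1(a). Increasing $\lambda$ slightly, we may assume that it is rational. Take $n=T-q$. It suffices to treat $L=L_0$. Constants $K$ may depend on the design, but not on $B$.

### A. Rate and choice of parameters

For $t\le n$, the difference $G_t-I_t$ is a positive multiple of $\sum_{i\le\min(t,q)}\lambda^is_i$, which is nonnegative. Hence
$$\sum_t\min(I_t,G_t)\ge\sum_{t\le n}I_t\ge C\sum_{j\le n-q+1}\pi_j\ge C(1-\lambda^{2q-1-T}).$$
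We can thus choose the $r_t$ with $\sum_tr_t>R$.

We have $E_0(\rho_1,p)/\rho_1\to\frac12\ln(1+p)$ as $\rho_1\to0$. Since $r_t<\min(I_t,G_t)$, there are $0<\rho_1\le1/(2q)$ and $\epsilon>0$, independent of $D$ and $B$, such that every section satisfies
$$\sum_\mu E_0(\rho_1,J_{\mu l}/v_\mu)\ge(\rho_1+2\epsilon)\ln B,\qquad \sum_\mu E_0(\rho,J_{\mu l})\ge(\rho+\gamma+2\epsilon)\ln B.\tag{7}$$
Here the $v_\mu$ are its first-pass weights. Choose $k\ge\gamma/\epsilon$. Then choose $D$ so large that
$$\big(2(1+{\rm snr})\big)^{3km/2}\le KB^{\epsilon}.\tag{8}$$

### B. Removing the dependence on earlier decisions

If all its cancellations were exact, section $l$ would observe $X_l+Z$. The vector $Z$ is independent of $\mathbf F_l$ and has independent entries $Z_\mu\sim\mathcal N(0,v_\mu)$. This holds in each of the two passes, with the corresponding weights.

Call the section *fragile* in a pass if some wrong column $\mathbf f$ and some union $\mathcal A$ of at most $2k$ of its blocks satisfy
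$$\sum_{\mu\notin\mathcal A}\frac{(X_{l,\mu}+Z_\mu-f_\mu)^2}{2v_\mu}\le1+\sum_\mu\frac{Z_\mu^2}{2v_\mu}.\tag{9}$$
This event does not involve the decisions of the decoder.

Except with probability smaller than every power of $B$, all entries of $\mathbf F$ and $\boldsymbol\xi$ are at most $\ln B$ in absolute value. Rounding then changes each score by $o(1)$.

Suppose that a section is not fragile and that at most $k$ of the columns it subtracts are wrong. At most $k$ of its blocks are corrupted. Discarding them gives the true column a score at most $\sum_\mu Z_\mu^2/(2v_\mu)+o(1)$. For a wrong column, discard the corrupted blocks in addition to those it chooses. This can only lower its score, which still exceeds the true score because (9) fails. The section is therefore decoded correctly.

By induction over the layers, if at most $k$ sections are fragile in the first pass, then only they can be wrong after it. If also no section is fragile in the last iteration, the whole message is recovered.

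### C. Probability of fragility

Let $\mathcal S$ be either a set of $k+1$ sections in the first pass, with $r=\rho_1$, or one section in the last iteration, with $r=\rho$. We bound the probability that all its members are fragile.

Fix the sets $\mathcal A_l$ in (9), for which there are at most $K$ choices. Add to each $\mathcal A_l$ the blocks that $l$ shares with other members of $\mathcal S$. This enlarges the event, and each $\mathcal A_l$ now has at most $3k$ blocks.

Condition on the true columns and the noise. The wrong columns remain independent. Use a union bound over them, Chernoff's inequality with parameter $1/(1+r)$, and $\min(1,x)\le x^r$. The probability is at most
$$\mathbb E\prod_{l\in\mathcal S}\Bigg[eB\prod_\mu e^{\frac{Z_\mu^2}{2(1+r)v_\mu}}\prod_{\mu\notin\mathcal A_l}\mathbb E_{f_\mu}e^{-\frac{(X_{l,\mu}+Z_\mu-f_\mu)^2}{2(1+r)v_\mu}}\Bigg]^r,$$
where the rows, $Z$ and $v$ in each factor are those of section $l$. The expectation factorizes over rows, which are of two kinds.

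- A row of $l$ outside $\mathcal A_l$ belongs to no other member of $\mathcal S$. Gaussian integration gives the factor $e^{-E_0(r,J_{\mu l}/v_\mu)}$.
- Any other row lies in $\mathcal A_l$ for each of the $q'$ members that contain it. By Hölder's inequality, it contributes at most $(1-q'r/(1+r))^{-1/2}\le\sqrt2$.

Each omitted factor $e^{-E_0}$ is at least $(1+{\rm snr})^{-1/2}$. By (8), rows of the second kind therefore cost at most $KB^\epsilon$ per section. By (7), the probability is at most $KB^{-(k+1)\epsilon}$ in the first case and $KB^{-\gamma-\epsilon}$ in the second.

There are at most $K$ sets $\mathcal S$. The block error probability is thus at most $KB^{-\gamma-\epsilon}$, which is below $B^{-\gamma}$ for large $B$. ∎

## Appendix C. Lower bounds

Fix $T$ and $0<\epsilon<1/2$. Given a profile, we define a deterministic peeling process. Let $U_0$ contain all sections, and set
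$$\phi_\mu^t=1+\sum_{l\in U_t}J_{\mu l},\qquad I_l^t=-\frac12\sum_\mu\ln\Big(1-\frac{J_{\mu l}}{\phi_\mu^{t-1}}\Big)\quad(l\in U_{t-1}),$$
$$U_t=\{l\in U_{t-1}:I_l^t<(1-2\epsilon)\ln B\}.$$
Write $S_t=U_{t-1}\setminus U_t$ and $H_l=\frac12\sum_\mu g(J_{\mu l})$.

### A. Local decoders cannot outrun the peeling process

**Lemma 2.** *A $T$-iteration local decoder recovers a section of $U_T$ with probability $o(1)$, uniformly over the profile and the section.*

*Proof.* By conditioning on its randomness, we may assume that the decoder is deterministic. Let $V_l$ consist of the transmitted index of section $l$ and the column $X_l$, and let $Q_l$ be its law. Given all the $V_l$ and $\mathbf y$, the matrices $\mathbf F_l$ are independent. Write $\mathsf P_v$ for the law of $\mathbf F_l$ given $V_l=v$, and $\mathsf P_\varnothing$ for its unconditional law.

Fix $l_0\in U_T$, and keep only the $B^{o(1)}$ messages from which its estimate is recursively computed. Let $\Pi^t$ be those sent up to iteration $t$. Given $\mathbf y$, specifying $\Pi^{t-1}$ imposes a separate condition on each $\mathbf F_l$. The messages of iteration $t$ are thus independent given $(V_l)_l$, $\mathbf y$ and $\Pi^{t-1}$.

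The message of $l$ has law $\mathsf k_{V_l}$, where $\mathsf k_v$ is obtained by drawing $\mathbf F_l$ from $\mathsf P_v$ subject to its condition and applying the decoder. If the condition has probability zero, let $\mathsf k_v$ be any fixed law.

Define an *ideal process* that uses $\mathsf k_\varnothing$ instead of $\mathsf k_{V_l}$ at iteration $t$ whenever $l\in U_t$. In it, the estimate of $l_0$ is independent of the transmitted index and is correct with probability $1/B$. Coupling the messages one at a time shows that the total variation distance between the two processes is at most
$$\sum_{(l,t):\,l\in U_t}\mathbb E_{\rm ideal}\|\mathsf k_{V_l}-\mathsf k_\varnothing\|_{\rm TV},\tag{10}$$
where the sum is over the retained messages.

Fix one term. In the ideal process, $\Pi^{t-1}$ is generated from $W=(\mathbf y,(V_{l'})_{l'\notin U_{t-1}})$ and independent randomness. Let $e^{\theta}$ be the density of $V_l$ given $W$ with respect to $Q_l$. Then $\theta$ is the information density of parallel Gaussian channels with squared correlations $J_{\mu l}/\phi_\mu^{t-1}$. For $0\le s\le1$,
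$$\mathbb E\,e^{s(\theta-I_l^t)}=\prod_\mu\big(1-s^2J_{\mu l}/\phi_\mu^{t-1}\big)^{-1/2}\le e^{s^2I_l^t}.$$
Since $l\in U_t$, taking $s=\epsilon/2$ gives
$$\mathbb P\big(\theta>(1-\epsilon)\ln B\big)\le B^{-\epsilon^2/4}.\tag{11}$$

Now fix $W$. Let the other sections follow the ideal rule while $l$ runs the true decoder on $\mathbf F_l\sim\mathsf P_v$. Let $\Pi$ consist of $\Pi^{t-1}$ and the next message of $l$, and let $\mathsf T_v$ be its law. Then $\mathsf T_\varnothing=\int\mathsf T_v\,dQ_l(v)$ is the ideal law. The triangle inequality gives
$$\mathbb E_{\mathsf T_\varnothing}\|\mathsf k_v-\mathsf k_\varnothing\|_{\rm TV}\le2\|\mathsf T_v-\mathsf T_\varnothing\|_{\rm TV}.$$

Under $\mathsf P_\varnothing$ the columns $\mathbf f_1,\dots,\mathbf f_B$ are independent, and they affect $\Pi$ through at most $Tb$ bits. Hence
$$\int{\rm KL}(\mathsf T_v\|\mathsf T_\varnothing)\,dQ_l(v)=\frac1B\sum_{i=1}^BI(\mathbf f_i;\Pi)\le\frac{I(\mathbf F_l;\Pi)}B\le\frac{Tb}B.$$
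Outside the event in (11), changing from $Q_l$ to the conditional law of $V_l$ costs at most a factor $B^{1-\epsilon}$. By Pinsker's and Jensen's inequalities, each term of (10) is at most
$$B^{-\epsilon^2/4}+\sqrt{2TbB^{-\epsilon}}.$$
There are $B^{o(1)}$ terms, so (10) tends to zero. ∎

### B. The condition imposed by the floor

**Lemma 3.** *Let $B$ be large, depending only on $\gamma$ and $\epsilon$. If $H_l<(1-2\epsilon)\ln B$, every decoder errs on section $l$ with probability at least $B^{-(1-\epsilon)\gamma}$.*

*Proof.* Reveal all other sections and keep the rows with $J_{\mu l}>0$. If there are none, the claim is immediate. We observe $Y=X+\xi$, and the nearest-column rule is optimal. Let $P$ be the law of $(X,Y)$ and $Q$ that of a column.

For $\rho\in[0,1]$, put $u=1+\rho$ and $E=\sum_\mu E_0(\rho,J_{\mu l})$. Define a product law $\tilde P$ by taking, in a row of variance $J$,
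$$Y\sim\mathcal N(0,1+J/u),\qquad X\mid Y\sim\mathcal N\Big(\frac{JY}{J+u},\frac{Ju}{J+u}\Big).$$
Let $\chi(x,y)=\ln(\tilde P(x|y)/Q(x))$. For fixed $y$, it is a decreasing function of $\|y-x\|$. Direct substitution gives
$$\ln(d\tilde P/dP)=E-\rho\chi.\tag{12}$$

Let $\kappa_i$ be the eigenvalues of the covariance of $\tilde P$ relative to that of $Q\otimes\tilde P_Y$. In each row ${\rm Var}_{\tilde P}X\le J$, so $\kappa_i\le2$. Under $\tilde P$, the mean and variance of $\chi$ are
$$d=\tfrac12\sum_i(\kappa_i-1-\ln\kappa_i),\qquad \tfrac12\sum_i(\kappa_i-1)^2\le4d.$$
Put $\tau=4\sqrt d$, and let $X'$ be an independent copy of $X$ given $Y$ under $\tilde P$. Chebyshev's inequality and symmetry give
$$\tilde P\big(d-\tau\le\chi(X,Y)<\chi(X',Y)\le d+\tau\big)\ge1/4.\tag{13}$$

The error probability is at least
$$\tfrac12\,\mathbb E_P\min\big\{1,(B-1)\,Q\{x':\chi(x',Y)>\chi(X,Y)\}\big\}.$$
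Changing both measures on the event in (13) bounds this from below by
$$\tfrac1{16}\exp\big(-E+\rho d-(d-\ln B)_+-2\tau\big).$$

The mean $d=d(\rho)$ is continuous. Choose $\rho=0$ if $d(0)\le\ln B$. Otherwise choose $\rho=1$ if $d(1)\ge\ln B$, and a solution of $d(\rho)=\ln B$ if not. In each case the bound equals $\frac1{16}\exp(-E+\rho\ln B-2\tau)$.

By hypothesis, $E\le(\gamma+\rho)(1-2\epsilon)\ln B$. Averaging (12) under $\tilde P$ gives $\rho d\le E$, so $d\le(1+\gamma)\ln B$ in all three cases. The error probability is therefore at least $B^{-(1-2\epsilon)\gamma-o(1)}$. ∎

Suppose now that $(R,\gamma)$ is achievable in $T$ iterations. By Lemmas 2 and 3, all but a fraction $o(1)$ of the sections lie outside $U_T$ and satisfy $H_l\ge(1-2\epsilon)\ln B$. Hence
$$(1-2\epsilon-o(1))\,R\le\frac1M\sum_{t\le T}\sum_{l\in S_t}\min(I_l^t,H_l).\tag{14}$$

### C. Proof of Theorem 1(b)

Fix $\lambda>\lambda_+$. Consider one row and drop the index $\mu$. Write
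$$P=\sum_lJ_l,\qquad p_t=\sum_{l\in S_t}J_l,\qquad a_l=-\ln(1-J_l/\phi^{t-1})\quad(l\in S_t).$$
Expanding the logarithms in power series gives
$$w_t:=\ln\frac{\phi^{t-1}}{\phi^t}-\sum_{l\in S_t}a_l\ \ge\ \frac{p_t^2-\sum_{l\in S_t}J_l^2}{2(1+P)^2}\ \ge0.\tag{15}$$
With $z=(1+P)/(1+{\rm snr})$, define the *waste* of the row by
$$w=(z-1-\ln z)+\ln\phi^T+\sum_tw_t.$$
All its terms are nonnegative, and
$$\sum_{l\notin U_T}a_l=2C+(z-1)-w.\tag{16}$$

We claim that there are $K\ge1$ and $c\in(0,1]$, depending only on $\lambda$, $\gamma$ and ${\rm snr}$, such that
$$\Xi:=\sum_{t\le T}\lambda^{t-T}\sum_{l\in S_t}\big(g(J_l)-a_l\big)\le Kw-c\lambda^{-T}.\tag{17}$$
Let $w_0>0$ be a small constant, chosen below.

*Case $w\ge w_0$.* We have $\Xi\le P$. Since $z-1-\ln z$ grows linearly, $P+1\le Kw$ for a suitable $K$. This gives (17).

*Case $w<w_0$.* Here $P$ is close to ${\rm snr}$ and $\phi^T$ is close to 1. By (5), $g(p)/p$ is $\frac12$-Lipschitz, so
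$$\sum_{l\in S_t}g(J_l)-g(p_t)\le\frac12\sum_{l\in S_t}J_l(p_t-J_l).$$
Together with (15), this yields
$$\sum_{l\in S_t}\big(g(J_l)-a_l\big)\le g(p_t)-\ln(\phi^{t-1}/\phi^t)+Kw_t.$$

Map $[\phi^T,\phi^0]$ affinely onto $[1,1+{\rm snr}]$. After deleting final zero steps, the levels $\phi^t$ become a ladder, with steps $\tilde p_t$ and surpluses $\tilde s_t$. The map tends to the identity as $w_0\to0$. Moreover $g$ is 1-Lipschitz, and each logarithm is the integral of $1/\phi$ over its step. For $w_0$ small enough, we therefore have
$$g(p_t)-\ln(\phi^{t-1}/\phi^t)\le\tilde s_t+\tfrac\eta2\tilde p_t,$$
where $\eta$ is the constant of Lemma 1(c). That lemma gives
$$\Xi\le Kw-\frac\eta2\sum_t\lambda^{t-T}\tilde p_t\le Kw-\frac\eta2\,{\rm snr}\,\lambda^{-T},$$
which proves (17).

In (14), bound each minimum by $(1-\zeta_t)I_l^t+\zeta_tH_l$, where $\zeta_t=\lambda^{t-T}/K\in[0,1]$. By (16) and (17), a row contributes
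$$\frac12\Big(\sum_{l\notin U_T}a_l+\frac\Xi K\Big)\le C+\frac{z-1}2-\frac c{2K}\lambda^{-T}.$$
The power constraint says that the average of $z$ over the rows is at most 1. Letting $B\to\infty$ and then $\epsilon\to0$ gives $R\le C-\frac c{2K}\lambda^{-T}$. ∎

### D. Proof of Theorem 3

(a) For dense profiles, $a_l=(1+o(1))J_l/\phi^{t-1}$ uniformly. Bound each minimum in (14) by $I_l^t$. Up to a factor $1+o(1)$, a row contributes
$$\frac12\sum_{t\le T}\Big(1-\frac{\phi^t}{\phi^{t-1}}\Big)\le\frac T2\big(1-(1+P)^{-1/T}\big),$$
by the arithmetic-geometric mean inequality. The right side is concave and increasing in $P$, which gives (2).

For AMP with a fixed base matrix, we use [6, Lemma 4.1]. It states that a column block whose effective signal-to-noise ratio $\sum_\mu J_{\mu l}/\phi_\mu$ is below $(2-\epsilon)\ln B$ has mean-square error at least $1-B^{-c\epsilon^2}$ at the next iteration. Here $\phi_\mu$ is the residual variance in state evolution.

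Define the peeling process with $J_l/\phi^{t-1}$ in place of $a_l$. By induction, the blocks in $U_t$ have error $1-o(1)$ at iteration $t$. A vanishing error forces $U_T$ to be empty, and the same calculation applies.

(b) All rows are identical. Stack intervals of lengths $J_l$ in $[1,1+P]$, with $U_T$ at the bottom, then $S_T$, and so on. If $l\in S_t$ occupies $[\phi,\phi+J_l]$, then $a_l\le\ln(1+J_l/\phi)$. With $\nu=\nu(\gamma)$, we claim that
$$\min\big(a_l,g(J_l)\big)\le\int_\phi^{\phi+J_l}\frac{dx}{\max(x,\nu)}.$$
For $\phi\ge\nu$ this follows from the bound on $a_l$. For $\phi<\nu$ it follows from $g_\rho'(p)\le1/(\nu+p)$, valid for every $\rho$. Since $\nu<\nu_*<1+{\rm snr}$, summing in (14) gives
$$2R\le\int_1^{1+{\rm snr}}\frac{dx}{\max(x,\nu)}=2C-\Big(\ln\nu-1+\frac1\nu\Big).\qquad∎$$

## References

[1] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity achieving sparse superposition codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1503.08040.

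[2] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] C. Rush, A. Greig and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] C. Rush and R. Venkataramanan, "The error probability of sparse superposition codes with approximate message passing decoding," arXiv:1712.06866.

[6] C. Rush, K. Hsieh and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," *IEEE Trans. Inf. Theory*, vol. 67, 2021. Numbering as in arXiv:2002.07844.

[7] J. Barbier, M. Dia and N. Macris, "Threshold saturation of spatially coupled sparse superposition codes for all memoryless channels," arXiv:1603.04591.

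[8] K. Hsieh, C. Rush and R. Venkataramanan, "Near-optimal coding for many-user multiple access channels," arXiv:2102.04730.

[9] N. Guo, S. Liang and W. Han, "Power allocation for the base matrix of spatially coupled sparse regression codes," arXiv:2305.07865.

[10] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," arXiv:0711.1056.

[11] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[12] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[13] G. J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, 1996.

[14] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: the example of CDMA (or: how to prove Tanaka's formula)," *Proc. IEEE Inf. Theory Workshop*, 2006.

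[15] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[16] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[17] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[18] N. Alon, N. Nisan, R. Raz and O. Weinstein, "Welfare maximization with limited interaction," *Proc. FOCS*, 2015.

[19] A. D. Wyner, "On the probability of error for communication in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[20] I. Zadik, Y. Polyanskiy and C. Thrampoulidis, "Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities," *Proc. IEEE ISIT*, 2019.
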